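# A One-Lemma Proof of the Predominant Event Theorem for Qualitative Decision Under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the predominant event theorem of Fargier and Perny. The theorem assumes a finite state space, a transitive strict preference over acts, comparable constant acts, three strictly ranked consequences and Qualitative Independence. It concludes that exactly one event is both decisive and made up of states with a veto. We derive it from one lemma, proved by building one triple of acts. The proof does not use Savage's third postulate, which the original statement assumes. With that postulate, the same lemma gives the hierarchy of predominant events and, for weak orders, the lexicographic rule.

## 1 INTRODUCTION

In decision making under uncertainty, one may wish to compare two acts knowing only which of them does better in each state. Fargier and Perny (1999) express this wish by an axiom, Qualitative Independence, within a finite version of the framework of Savage (1954). Their main result, Theorem 1 of their paper, describes what happens when strict preference is also transitive: power belongs to a unique *predominant event*. An act that is better throughout this event is preferred, and an act that is worse in one of its states is never preferred. Their paper omits its proofs. The framework is developed further by Dubois, Fargier and Perny (2003).

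As Fargier and Perny observe, this structure is known in social choice theory as an oligarchy. Oligarchy theorems are due to Gibbard (2014, written in 1969), Guha (1972) and Mas-Colell and Sonnenschein (1972), and to Weymark (1984) for incomplete preferences. The proofs known to us establish several properties of decisive sets in turn, each with its own preference profile (see *e.g.* Sen (1986); Eisermann (2006)). There are also brief proofs of Arrow's theorem (*e.g.* Yu (2012); Bonifacio (2026)), but they assume a complete and transitive collective preference, which is not available here.

The aim of this paper is to prove the whole theorem with one construction, valid for incomplete preferences and in the presence of ties. The theorem is not new, and three of our ingredients are borrowed. The use of a minimal decisive set goes back to Arrow (1963). Our triple of acts has the shape of the profile used to contract decisive sets in proofs of Arrow's theorem, especially in the version of Sen (2014). Replacing ordinal positions by freely chosen numbers is familiar from Blackorby, Donaldson and Weymark (1984). Our contribution is a scoring rule that fits two *arbitrary* comparisons into such a triple, so that no other construction is needed.

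In Section 2 we recall the usual route and explain the shortcut. Section 3 states the axioms and definitions. Section 4 contains the proof, followed by the two related results of Fargier and Perny. Section 5 compares the proof with the usual one.

## 2 EXAMPLE AND MOTIVATIONS

### 2.1 THE USUAL ROUTE

Informally, an event is decisive when being better throughout it is enough for an act to be preferred. The most economical proof of an oligarchy theorem known to us rests on two facts:

* (I) the intersection of two decisive events is decisive;
* (II) if $p$ is preferred to $q$, the states where $p$ is at least as good as $q$ form a decisive event.

Fact (I) provides a smallest decisive event, and fact (II) gives a veto to each of its states. Eisermann (2006) presents this route concisely for preorders. There, (I) is Proposition 17 and (II) is Lemma 18. Each has its own profile, and the second also uses the monotonicity proved in Lemma 13. Other presentations begin with "almost decisive" sets, which prevail when all other voters are opposed, and then show that such sets are decisive. Lemma 1 of Fargier and Perny is of this kind.

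### 2.2 DISCARDING OVERRULED STATES

**Example 1** *Take three states, three consequences $x, y, z$ in decreasing order of preference, and the acts of Condorcet's paradox:*

|     | $s_1$ | $s_2$ | $s_3$ |
|-----|-------|-------|-------|
| $a$ | $x$   | $y$   | $z$   |
| $b$ | $y$   | $z$   | $x$   |
| $c$ | $z$   | $x$   | $y$   |

*Suppose that $\{s_1,s_2\}$ is decisive, so that $a$ is preferred to $b$. Suppose also that $b$ is preferred to $c$, which overrules $s_2$. By transitivity $a$ is preferred to $c$, with the support of $s_1$ alone.*

The example suggests that a state which is overruled even once can be deleted from a decisive event. If so, no state of a minimal decisive event is ever overruled, and the existence of a predominant event follows. To prove it, we need $(b,c)$ to imitate any given strict preference and $(a,c)$ to imitate any comparison that the smaller event should settle. Lemma 1 below does both at once.

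## 3 THE QUALITATIVE FRAMEWORK

The axioms and definitions of this section are those of Fargier and Perny (1999).

### 3.1 THE AXIOMS

Let $S$ be a finite set of states and $X$ a set of consequences. Let $\succsim$ be a relation on the set $X^S$ of acts, with asymmetric part $\succ$ and symmetric part $\sim$. We identify each consequence with the corresponding constant act, and write $\succsim_P$ for the restriction of $\succsim$ to constant acts. The act $fAg$ equals $f$ on the event $A \subseteq S$ and $g$ elsewhere. We put $[f \succsim_P g] = \{s \in S : f(s) \succsim_P g(s)\}$.

**Axiom A1.** $\succsim$ is reflexive, $\succ$ is transitive and $\succsim_P$ is complete.

**Axiom A5.** There are $x, y, z \in X$ with $x \succ_P y \succ_P z$.

We fix such $x,y,z$. By A1 they form a chain. Also by A1, at each state $s$ exactly one of $f(s) \succ_P g(s)$, $f(s) \sim_P g(s)$ and $g(s) \succ_P f(s)$ holds. We say accordingly that $f$ is *better* than, *tied* with or *worse* than $g$ at $s$. We write $(f,g) \equiv (f',g')$ when the two pairs fall in the same case at every state.

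**Axiom QI (Qualitative Independence).** If $(f,g) \equiv (f',g')$, then $f \succsim g \iff f' \succsim g'$.

Applying QI to the reversed pairs as well, we get:

$$(f,g) \equiv (f',g') \implies (f \succ g \iff f' \succ g') \tag{1}$$

The likelihood relation is defined by $A \succsim_L B$ iff $x'Ay' \succsim x'By'$ for some $x' \succ_P y'$. Since $(x'Ay', x'By') \equiv (xAy, xBy)$, QI makes the choice of $x', y'$ immaterial. Hence:

$$A \succ_L B \iff xAy \succ xBy \tag{2}$$

### 3.2 DECISIVE EVENTS AND VETOERS

**Definition 1** *An event $D$ is* decisive *if $f \succ g$ whenever $f$ is better than $g$ at every state of $D$.*

**Definition 2** *A state $s$ is a* vetoer *if $f \succ g$ never holds when $f$ is worse than $g$ at $s$.*

**Definition 3** *An event is* predominant *if it is decisive and all its states are vetoers.*

## 4 CONSEQUENCES OF A TRANSITIVE STRICT PREFERENCE

### 4.1 THE PREDOMINANT EVENT

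**Lemma 1** *Assume A1, A5 and QI. If $D$ is decisive and $p \succ q$, then $D \cap [p \succsim_P q]$ is decisive.*

**Proof.** Let $f$ be better than $g$ throughout $D \cap [p \succsim_P q]$. We must show that $f \succ g$. At each state $s$, score the two comparisons as follows:

|                                  | better | tied | worse |
|----------------------------------|:------:|:----:|:-----:|
| $\alpha(s)$, for $f$ against $g$ | $2$    | $0$  | $-1$  |
| $\beta(s)$, for $p$ against $q$  | $1$    | $0$  | $-2$  |

Choose $a(s), b(s), c(s)$ in $\{x,y,z\}$ so that they are ranked, ties included, like the numbers $\alpha(s), \beta(s), 0$. This is possible because three numbers occupy at most three levels. The signs of the scores give $(a,c) \equiv (f,g)$ and $(b,c) \equiv (p,q)$.

At each $s \in D$ we have $\alpha(s) = 2$ or $\beta(s) = -2$, and therefore $\alpha(s) > \beta(s)$. Since $D$ is decisive, $a \succ b$. By (1), $b \succ c$. Transitivity gives $a \succ c$, and (1) gives $f \succ g$. ∎

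We now obtain Theorem 1 of Fargier and Perny, without their additional assumption S3.

**Theorem 1** *If $S$ is finite and $\succsim$ satisfies A1, A5 and QI, then there is exactly one predominant event $O$. Moreover, for all $A, B \subseteq S$:*

*i) if $A \cap B = \emptyset$ and $A \succ_L B$, then $O \cap B = \emptyset$;*

*ii) if $A \cap B = \emptyset$ and $O \subseteq A$, then $A \succ_L B$;*

*iii) $O \subseteq A$ if and only if $A \succ_L S \setminus A$.*

**Proof.** *Existence.* The event $S$ is decisive, by $x \succ y$ and (1). As $S$ is finite, there is a decisive event $O$ that is minimal for inclusion. Whenever $p \succ q$, Lemma 1 and minimality give $O \subseteq [p \succsim_P q]$. Thus every state of $O$ is a vetoer.

*Properties.* Let $O$ be any predominant event. For disjoint $A$ and $B$, the act $xAy$ is better than $xBy$ on $A$ and worse on $B$. By (2), i) holds because the states of $O$ are vetoers, and ii) holds because $O$ is decisive. Taking $B = S \setminus A$ in both gives iii).

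*Uniqueness.* By iii), any two predominant events have the same supersets, so they are equal. ∎

This completes the proof of the main theorem. The rest of the section shows that the same lemma gives the two results that Fargier and Perny state after it.

### 4.2 HIERARCHIES AND LEXICOGRAPHIC RULES

An event $T$ is *null* if $fTh \sim gTh$ for all acts $f,g,h$. We need two of Savage's postulates.

**Axiom S1.** $\succsim$ is complete and transitive.

**Axiom S3.** For every non-null $T$ and all $u, v \in X$, we have $u \succsim_P v$ iff $uTh \succsim vTh$ for all acts $h$.

For subsets and states of an event $T$, the notions *decisive in $T$*, *vetoer in $T$* and *predominant in $T$* are obtained by restricting Definitions 1–3 to pairs of acts that are tied outside $T$.

**Corollary 1** *Assume that $S$ is finite and that A1, A5, S3 and QI hold. There is a unique sequence $O_1, \ldots, O_m$ such that each $O_j$ is predominant in $T_j = S \setminus \bigcup_{i<j} O_i$ and the remainder $N = S \setminus \bigcup_{i \le m} O_i$ is null. Here $m \ge 1$ and every $O_j$ is non-empty.*

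**Proof.** If $T$ is null, then $xTy \sim y$, so no event is decisive in $T$.

Let $T$ be non-null. By S3, $xTh \succ yTh$ for some $h$, so $T$ is decisive in $T$ by (1). If the pairs $(f,g)$ and $(p,q)$ of Lemma 1 are tied outside $T$, both scores vanish there, and $a,b,c$ coincide there. The lemma therefore holds for decisiveness in $T$ and pairs $(p,q)$ tied outside $T$. As before, a minimal event decisive in $T$ is predominant in $T$. It is non-empty because $\succ$ is irreflexive.

If $D$ is decisive in $T$, then $xDy \succ x(T \setminus D)y$, so $D$ contains every vetoer in $T$. Hence two events predominant in $T$ contain each other.

Start from $S$, which is non-null, and remove the predominant event of what remains until the remainder is null. Each step is forced and removes at least one state. ∎

Corollary 2 of Fargier and Perny concerns ordered partitions of $S$ in which each block, except possibly the last, is predominant in what the earlier blocks leave. By the above, these have the form $O_1, \ldots, O_{k-1}, T_k$. The unique finest one is $O_1, \ldots, O_m, N$, with $N$ omitted if empty. Their statement also asks for more than one block. This must be read as allowing an empty last block, since $O_1 = S$ for statewise dominance.

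**Theorem 2** *If $S$ is finite and $\succsim$ satisfies S1, S3, A5 and QI, then $f \succ g$ holds if and only if both of the following hold:*

*a) $f$ is better than $g$ at some non-null state;*

*b) for each state $s$ where $f$ is worse than $g$, there is a state $s'$ where $f$ is better than $g$ and $\{s'\} \succ_L \{s\}$.*

**Proof.** S1 implies A1, so Corollary 1 applies. Suppose that some $O_j$ contains two distinct states $s$ and $t$. Let the acts $(a,b,c)$ take the values $(y,z,x)$ at $s$, the values $(x,y,z)$ on $T_j \setminus \{s\}$, and the values $(x,x,x)$ outside $T_j$. Decisiveness in $T_j$ gives $a \succ b$. By completeness, the veto of $t$ gives $b \succsim c$ and the veto of $s$ gives $c \succsim a$. Then $b \succsim a$, a contradiction. Hence each $O_j$ is a singleton $\{s_j\}$.

Consider any acts $f$ and $g$. If $s_i$ is the first of $s_1, \ldots, s_m$ at which they are not tied, the act that is better at $s_i$ is strictly preferred, because $\{s_i\}$ is decisive in $T_i$. If they are tied at all of these states, then $(f,g) \equiv (fNg, g)$, and $f \sim g$ because $N$ is null.

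This rule shows that the non-null states are exactly $s_1, \ldots, s_m$. With (2), it also shows that $\{s'\} \succ_L \{s\}$ iff there is an $i$ with $s' = s_i$ and $s \notin \{s_1, \ldots, s_i\}$.

If $f \succ g$, the first untied state $s_i$ is therefore a witness for both a) and b). Conversely, a) ensures that a first untied state $s_i$ exists. If $f$ were worse there, b) would provide an earlier untied state. So $f$ is better at $s_i$, and $f \succ g$. ∎

This is Theorem 2 of Fargier and Perny, who relate it to the characterization of lexicographic preferences by Fishburn (1975).

## 5 CONCLUSIONS

The proof of Theorem 1 builds one triple of acts. Apart from noting that $x \succ_P z$, it invokes transitivity at one place. It needs no notion of almost decisiveness, no monotonicity lemma, no intersection argument and no separate treatment of ties. Uniqueness, a separate lemma in the original paper, is read off property iii).

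Part of the length of social choice proofs comes from deriving neutrality, which QI supplies directly, and we claim no credit for that saving. Even with neutrality granted, the route of Section 2.1 needs one construction for (I) and another for (II). The scoring table replaces both. Indeed, (II) is the case $D = S$ of Lemma 1, and this case also contains Lemma 1 of Fargier and Perny. Fact (I) is the case $p = xEy$, $q = yEx$ with $E$ decisive.

Finally, Theorem 1 uses neither S3 nor the finiteness of $X$. Dropping S3 does enlarge its scope. Take at least two states and a chain of three consequences, and let $f \succsim g$ mean that $f = g$ or that $f$ is strictly above $g$ in every state. This relation satisfies A1, A5 and QI, but it violates S3 at every singleton.
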